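# Optimism by Selection: The Price of Sampled Next States in Model-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for optimistic ensembles assume that the planner can maximize over the members' expected values. A scalable alternative samples next states from the members and keeps one that the critic likes, which confuses luck with uncertainty. We ask how well any such selection can do with $L$ samples from each of $M$ members. Over $T$ steps with horizon $H$, we show that the worst-case price in regret is
$$\tilde\Theta\Big(T\min\big\{1,\ \sqrt{H/L},\ H\sqrt M/L\big\}\Big).$$
With one sample per member, every selection rule therefore has linear regret. For small ensembles the price decays as $1/L$, although every rule that picks a member and then samples from it pays $1/\sqrt L$. The faster rate comes from a rule that turns measured disagreement into a slight preference for lucky outcomes, and that is exactly unbiased when the members agree. In tabular problems it attains the minimax regret rate with $\sqrt{T/(|\mathcal S||\mathcal A|)}$ samples per member.

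## 1 Introduction

A model-based reinforcement learning (RL) agent trains its policy on transitions generated by a learned simulator. This suggests a modular way to explore: make the simulator optimistic, and leave the policy learner unchanged.

The Noise Augmented RL (NARL) algorithm of Pacchiano et al. (2021) follows this plan. Its analysis backs up the largest *expected* next value in an ensemble. Its deep implementation generates one next state from each probabilistic member and keeps the state that the critic scores highest.

When next states are sampled, these operations differ: one is a maximum of expectations and the other is an expectation of a maximum. Suppose that all $M$ members correctly predict a fair coin worth $0$ or $1$. The first backup gives $1/2$ and the second gives $1-2^{-M}$, however much data has been collected. Choosing a member uniformly at random, as in MBPO (Janner et al., 2019), removes this bias but also removes the optimism.

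Can a simulator be optimistic about what it does not know, and honest about what it does, merely by choosing among its own samples? We make two contributions.

**A selection rule with error of order $1/L$.** With $L$ samples per member, means that differ by less than about $1/\sqrt L$ cannot be ranked reliably. We nevertheless select a state whose expected value falls short of the best member's by only $\tilde O(\sqrt M/L)$. This yields regret bounds for arbitrary optimistic ensembles on arbitrary state spaces.

**A matching lower bound.** Up to logarithms, no selection rule has a better worst-case price in any of $T$, $H$, $M$ and $L$.

The paper proceeds as follows: 1) Section 2 formalizes selection and reviews earlier work; 2) Section 3 gives the algorithms and regret bounds; 3) Section 4 explains the one-step phenomenon behind them; 4) Section 5 discusses deep RL; 5) Section 6 concludes. Complete proofs are in the appendices.

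## 2 Background and Related Work

We consider an episodic MDP with measurable state space $\mathcal S$, finite action set $\mathcal A$, horizon $H$, initial state $s_1$, unknown kernels $P_h$ and known rewards $r_h\in[0,1]$. Over $K$ episodes, with $T=KH$, the regret is $R(T)=\sum_k\big(V_1^*(s_1)-V_1^{\pi_k}(s_1)\big)$. We write $QV$ for the mean of $V$ under a law $Q$.

In episode $k$ the learner holds $M\ge2$ probability kernels $P^m_{k,h}$. The exact optimistic backup is
$$\bar V_{k,h}(s)=\max_a\Big\{r_h(s,a)+\max_m P^m_{k,h}\bar V_{k,h+1}(s,a)\Big\},\qquad \bar V_{k,H+1}=0.\tag{1}$$
The ensembles are *optimistic* if $\bar V_{k,1}(s_1)\ge V^*_1(s_1)$ for all $k$.

**Selection rules.** At $(h,s,a)$, a selection rule receives a critic $V$ and $L$ independent draws from each member. It returns one of these $ML$ states. It may use $(h,s,a,V)$, the labelled draws, the problem sizes and fresh random coins, and it is the same in every episode. It is *faithful* if its output has law exactly $Q$ whenever all members equal $Q$.

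Let $F_{k,h}V(s,a)$ be the expected critic value of the returned state. A policy learner trained to convergence on the selected transitions computes
$$\tilde V_{k,h}(s)=\max_a\big\{r_h(s,a)+F_{k,h}\tilde V_{k,h+1}(s,a)\big\},\qquad\tilde V_{k,H+1}=0,\tag{2}$$
and plays the greedy policy $\pi_k$. Thus $L$ measures the cost of one synthetic transition. We do not count how many such transitions the policy learner needs.

We use the Optimism Decomposition of Pacchiano et al. (2021):
$$R(T)=\underbrace{\sum_k\big(V_1^*-\tilde V_{k,1}\big)(s_1)}_{\text{Optimism}}+\underbrace{\sum_k\big(\tilde V_{k,1}-V_1^{\pi_k}\big)(s_1)}_{\text{Estimation Error}}.$$
With $\mathsf d(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$, the cumulative on-policy error of the ensembles is
$$\Gamma=\sum_{k=1}^K\mathbb E_{\pi_k}\sum_{h=1}^H\max_m\mathsf d\big(P^m_{k,h}(s_h,a_h),P_h(s_h,a_h)\big).$$

*Table 1: Worst-case regret added by sampling.*

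| Backup | Draws per member | Added regret |
|---|---|---|
| Exact maximum (1) | $\infty$ | $0$ |
| Best sampled state, or any other rule | $1$ | $\tilde\Omega(T)$ |
| Member Selection (Section 3.2) | $L$ | $\tilde O(T\sqrt{H/L})$ |
| Tilted Selection (Section 3.2) | $L$ | $\tilde O(TH\sqrt M/L)$ |

Optimism over sampled models goes back at least to Asmuth et al. (2009) and Agrawal and Jia (2017). With logarithmically many members, Tiapkin et al. (2022) and Cassel and Rosenberg (2026) obtain tabular regret $\tilde O(H\sqrt{|\mathcal S||\mathcal A|T}+H^3|\mathcal S|^2|\mathcal A|)$. The leading term is minimax optimal (Domingues et al., 2021). These algorithms evaluate each member's expectation exactly.

The closest regret bound we know for finitely many imagined outcomes is that of Wen et al. (2021). For Bayesian Bernoulli bandits with $L$ imagined outcomes per arm, their approximate Thompson sampling bound has the additional term $|\mathcal A|T/\sqrt{2L}$.

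Estimating the largest of several means is a classical difficulty in RL. Remedies include the double estimator (van Hasselt, 2013) and estimators that first screen out inferior candidates (Waltz and Okhrin, 2022; Nguyen et al., 2024). Dughmi et al. (2017) use Bernoulli factories to select an index according to unknown means. Our rule also begins by screening, but its gain comes from selecting an *outcome* in addition to an index.

We borrow two further ideas. A product of independent estimates is unbiased for a square (Baird, 1995), which can isolate epistemic uncertainty (Johnson et al., 2024). A bonus of order $1/n$ after $n$ visits suffices for exploration if one tolerates slight pessimism, which is the quasi-optimism of Lee and Oh (2025).

## 3 Algorithms

Fix one call of the rule and scale the critic to $[0,1]$. Let $\mu_m$ and $\sigma_m^2$ be its mean and variance under member $m$. Put
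$$\mu^*=\max_m\mu_m,\qquad\sigma_{\min}=\min_m\sigma_m,\qquad\bar\mu=\frac1M\sum_m\mu_m,\qquad W=\sum_m(\mu_m-\bar\mu)^2.$$
We write $F$ for the expected value of the output, and $[z]_b$ for $z$ clipped to $[-b,b]$.

### 3.1 Concentration

For $L\ge8$ set
$$\ell=\Big\lfloor\frac{L-2}3\Big\rfloor,\qquad\iota=4\log(ML),\qquad\rho=\sqrt{\frac{2\iota}{\ell-1}},\qquad\eta_0=72\rho^2\sqrt{M\iota}.$$
Then $\rho=\tilde O(1/\sqrt L)$ and $1/L\le\eta_0=\tilde O(\sqrt M/L)$.

**Lemma 1** (Maurer and Pontil, 2009, Theorems 3 and 10). *Take $\ell$ i.i.d. variables in $[0,1]$ with mean $\mu$ and variance $\sigma^2$. Let $\hat\mu$ be their sample mean and $\hat\sigma^2$ their unbiased sample variance. Each of the inequalities $|\hat\mu-\mu|\le\rho(\sigma+\rho)$ and $|\hat\sigma-\sigma|\le\rho$ fails with probability at most $2e^{-\iota}$.*

### 3.2 Tilted Selection

> **Algorithm 1: Tilted Selection**
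>
> **Input:** $\eta\ge\eta_0$ and $\beta\in[0,1]$. From each member take three batches of $\ell$ draws and two spare draws.
>
> **(1) Screen.** From the first batches compute $\hat\mu_m$ and $u_m=\hat\sigma_m+2\rho$. Let
> $$\mathcal C=\big\{m:\hat\mu_m+\rho u_m\ge\max_i(\hat\mu_i-\rho u_i)\big\}.$$
> Choose $j\in\mathcal C$ with the largest $u_j$. Put $u=u_j$ and $\hat\gamma=\eta+\beta\min_mu_m^2$.
>
> **(2) Test.** Pair the members of $\mathcal C$ uniformly at random, leaving one out if $|\mathcal C|$ is odd. For pair $i$, let $D_i$ be the difference of its two second-batch means, clipped to $[-6\rho u,6\rho u]$. Define $D_i'$ in the same way from the third batches. Put
> $$Z=\frac{\sum_iD_iD_i'}{\hat\gamma u^2},\qquad\tau=[Z]_1.$$
>
> **(3) Tilt.** Let $x,x'$ be the spare draws of member $j$. Return $x$ with probability $\frac12\big(1+\tau(V(x)-V(x'))\big)$, and otherwise return $x'$.

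When $M$ is large or $L$ is small we use a simpler rule, **Member Selection**. It returns a spare draw of the member maximizing $\hat\mu_m-\rho u_m$.

### 3.3 Arbitrary Ensembles

Define
$$\Psi=\min\big\{1,\ \sqrt{H/L},\ H\sqrt M/L\big\}.$$
The next two theorems identify $T\Psi$ as the price of replacing (1) by (2).

**Theorem 1.** *For all $H,K,L\ge1$, $M\ge2$ and $\bar\Gamma\ge0$ there is a faithful selection rule with the following property. In every MDP, on every run in which the ensembles are optimistic and $\Gamma\le\bar\Gamma$,*
$$R(T)\le O\big(H\sqrt{M\bar\Gamma K}+H^2\bar\Gamma\big)+\tilde O(T\Psi).$$
*Here $\tilde O$ hides powers of $\log(ML)$.*

**Theorem 2.** *There is a universal $c>0$ such that the following holds for all $H,M\ge2$, all $L\ge1$ and every selection rule, faithful or not. There are an MDP with two states and two actions, and an optimistic ensemble with $\Gamma=0$, on which the exact backup (1) has zero regret while the rule has*
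$$R(T)\ge\frac{c\,T\Psi}{\log^2(2HL)}.$$

### 3.4 Tabular Ensembles

For finite $\mathcal S$ we use a reshuffled version of the batch ensemble of Cassel and Rosenberg (2026). Add an absorbing state $\star$ with maximal reward. In every episode, independently for each $(h,s,a)$, shuffle the $N$ next states observed there and take $M$ disjoint blocks of size $\lfloor N/M\rfloor$. Member $m$ is the empirical law of block $m$ together with one copy of $\star$.

**Theorem 3.** *Let $\delta\in(0,1)$ and $M=\lceil26\log(2|\mathcal S||\mathcal A|T/\delta)\rceil$. For every $L$ there is a faithful selection rule that, with this ensemble and with probability at least $1-\delta$, satisfies*
$$R(T)\le\tilde O\Big(H\sqrt{|\mathcal S||\mathcal A|T}+H^3|\mathcal S|^2|\mathcal A|+\frac{HT}L\Big).$$
*Here $\tilde O$ hides logarithmic factors in $|\mathcal S|,|\mathcal A|,T,L$ and $1/\delta$.*

Thus $L=\sqrt{T/(|\mathcal S||\mathcal A|)}$ draws recover the worst-case guarantee known for ensembles with exact expectations.

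## 4 Disagreement and Optimism

The regret bounds rest on the following one-step guarantee.

**Lemma 2.** *Tilted Selection is faithful. With $\gamma=\eta+\beta\sigma_{\min}^2$, it satisfies*
$$\mu^*-17\gamma\ \le\ F\ \le\ \mu^*+\frac{2W}\gamma+\eta.$$
*Member Selection is faithful and satisfies $\mu_m-2\rho\sigma_m-7\rho^2\le F\le\mu^*$ for every $m$.*

**Why the rate is $1/L$.** Consider two members whose variances are of constant order and whose means differ by $\Delta\ll1/\sqrt L$. No test can reliably say which is better, so choosing one loses order $\Delta$. However, $D_1D_1'$ has typical size $1/L$ and mean about $\Delta^2$. It can therefore be scaled to a bounded variable $\tau$ with mean about $L\Delta^2$.

Step (3) raises the expected output by exactly $\tau\sigma_j^2$. The net loss is about $\Delta-L\Delta^2$, which never exceeds order $1/L$. The rule may overshoot $\mu^*$, but the overshoot is quadratic in the disagreement, and so it sums to a small total as the ensemble learns.

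Define the *error* of a rule as the sum of two suprema over critics with values in $[0,1]$. The first is of $\mu^*-F$ over all ensembles. The second is of $F-\mu^*$ over ensembles of identical members.

**Theorem 4.** *If $|\mathcal S|\ge2$, the least error of a selection rule is $\tilde\Theta(\min\{1/\sqrt L,\sqrt M/L\})$. Every rule has error at least $\frac1{28}\min\{1/\sqrt L,\sqrt M/L\}$. Every rule that picks a member and returns an independent draw from it has error at least $1/(32\sqrt L)$.*

**Comparison with the double estimator.** The last class includes the double estimator and every softmax or confidence-bound choice of a member. For fixed $M$, Tilted Selection reaches a given error with quadratically fewer draws than any of them, up to logarithms.

## 5 Consequences for Deep RL

**One draw per member.** NARL's deep implementation discards candidates whose values lie too far from the ensemble mean. With any such radius, its choice of next state is a selection rule with $L=1$. Theorem 2 gives it worst-case regret $\Omega(T/\log^2(2H))$ for every ensemble size.

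**Signed measures.** Pacchiano et al. allow signed transition measures for convenience. In the sampled setting they add real power. Take two draws per member, with values $X_m,X'_m$ and ensemble averages $\bar X,\bar X'$. For any $\gamma>0$, the target
$$\bar X+\gamma^{-1}\sum_m(X_m-\bar X)(X'_m-\bar X')$$
has mean $\bar\mu+W/\gamma\ge\bar\mu+\sqrt W-\gamma/4\ge\mu^*-\gamma/4$. It is also unbiased when the members agree. It escapes Theorem 4 because it can leave $[0,1]$, which the value of a selected state cannot do.

**Scope of the lower bound.** Theorem 2 is a worst case over optimistic ensembles, and a particular ensemble may be easier. The theorem concerns optimism placed entirely in the simulator. It does not cover adding the member index to the learner's action (Asmuth et al., 2009; see also Curi et al., 2020). Nor does it cover holding one random member fixed for a whole episode, as posterior sampling does.

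## 6 Conclusion and Future Work

We determined, up to logarithms, the regret cost of implementing ensemble optimism by choosing among sampled next states. Keeping the best of one draw per member can give linear regret. Trying to identify the best member wastes samples. A small preference for lucky outcomes, proportional to measured disagreement, attains the optimal rate for small ensembles. It remains to find the exact logarithmic factors and to test the rule with neural models.

## References

- S. Agrawal and R. Jia. Optimistic posterior sampling for reinforcement learning: worst-case regret bounds. NeurIPS, 2017.
- J. Asmuth, L. Li, M. Littman, A. Nouri and D. Wingate. A Bayesian sampling approach to exploration in reinforcement learning. UAI, 2009.
- M. G. Azar, I. Osband and R. Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.
- L. Baird. Residual algorithms: reinforcement learning with function approximation. ICML, 1995.
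- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- A. Cassel and A. Rosenberg. Quantile of means: a bonus-free ensemble method for minimax optimal reinforcement learning. arXiv:2606.20107, 2026.
- S. Curi, F. Berkenkamp and A. Krause. Efficient model-based reinforcement learning through optimistic policy search and planning. NeurIPS, 2020.
- O. D. Domingues, P. Ménard, E. Kaufmann and M. Valko. Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. ALT, 2021.
- S. Dughmi, J. Hartline, R. Kleinberg and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. STOC, 2017.
- U. Feige. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM Journal on Computing*, 2006.
- H. van Hasselt. Estimating the maximum expected value: an analysis of (nested) cross validation and the maximum sample average. arXiv:1302.7175, 2013.
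- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- Yu. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
- M. Janner, J. Fu, M. Zhang and S. Levine. When to trust your model: model-based policy optimization. NeurIPS, 2019.
- D. Johnson, D. Tarlow, D. Duvenaud and C. Maddison. Experts don't cheat: learning what you don't know by predicting pairs. ICML, 2024.
- H. Lee and M. Oh. Minimax optimal reinforcement learning with quasi-optimism. ICLR, 2025.
- A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. COLT, 2009.
- T. N. Nguyen, J. Barrett and K.-S. Jun. HAVER: instance-dependent error bounds for maximum mean estimation and applications to Q-learning and Monte Carlo tree search. arXiv:2411.00405, 2024.
- A. Pacchiano, P. Ball, J. Parker-Holder, K. Choromanski and S. Roberts. Towards tractable optimism in model-based reinforcement learning. UAI, 2021.
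- D. Tiapkin et al. Optimistic posterior sampling for reinforcement learning with few samples and tight guarantees. NeurIPS, 2022.
- M. Waltz and O. Okhrin. Addressing maximization bias in reinforcement learning with two-sample testing. arXiv:2201.08078, 2022.
- Z. Wang, D. Zhou, J. Lui and W. Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv preprint, 2024.
- Z. Wen et al. From predictions to decisions: the importance of joint predictive distributions. arXiv:2107.09224, 2021.

# Appendix

In Appendices A and B we divide rewards by $H$, so that all values lie in $[0,1]$. We drop the episode index when it is fixed.

## A Optimism

### A.1 Proof of Lemma 2

**Faithfulness.** Suppose that the members agree, and condition on the first batches and the pairing. Exchanging the second batches within every pair preserves their joint law and changes $\tau$ to $-\tau$. Hence $\mathbb E\tau=0$. Since $\tau$ is conditionally independent of $(x,x')$, each of these draws is returned with probability $1/2$, whatever their values. The output therefore has the members' common law. Member Selection is faithful because it returns an independent draw.

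**Screening.** Let $\mathcal E$ be the event that both inequalities of Lemma 1 hold for all first batches. Then $\mathbb P(\mathcal E^c)\le4Me^{-\iota}$. On $\mathcal E$,
$$\sigma_m+\rho\le u_m\le\sigma_m+3\rho,\qquad|\hat\mu_m-\mu_m|\le\rho u_m.$$
The member chosen by Member Selection then has mean at least $\hat\mu_m-\rho u_m\ge\mu_m-2\rho\sigma_m-6\rho^2$, for every $m$. Since $4Me^{-\iota}\le\rho^2$, this proves the claim for that rule.

We turn to Tilted Selection. On $\mathcal E$, a best member $m^*$ belongs to $\mathcal C$. Comparing any $m\in\mathcal C$ with $m^*$ gives
$$\mu^*-\mu_m\le2\rho u_{m^*}+2\rho u_m\le4\rho u.\tag{3}$$
Also $\gamma\le\hat\gamma\le\eta+\beta(2\sigma^2_{\min}+18\rho^2)\le2\gamma$.

**Testing.** Condition on first batches in $\mathcal E$ and on the pairing. Let $\nu_i$ be the true difference of means in pair $i$, and put $t=\hat\gamma u^2$. By (3) and Lemma 1, the clipping in $D_i$ is active with probability at most $4e^{-\iota}$. Thus $|\mathbb ED_i-\nu_i|\le4e^{-\iota}$. As $D_i$ and $D_i'$ are i.i.d.,
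$$w:=\mathbb EZ=\frac1t\sum_i(\mathbb ED_i)^2\ge0,\qquad|w-w_0|\le\frac{4Me^{-\iota}}t,\qquad\text{where }w_0:=\frac1t\sum_i\nu_i^2.$$

The variable $Z$ is a sum of at most $M/2$ independent terms, each of absolute value at most $36\rho^2/\eta\le1/(2\sqrt{M\iota})$. So $|Z|\le M/4$, and Hoeffding's inequality gives $\mathbb P(|Z-w|>1/2)\le2e^{-\iota}$.

Let $w'=\min\{w,1/2\}$. We always have $\tau\ge[Z-w+w']_1$. When $|Z-w|\le1/2$, this last clipping is inactive, and also $\tau\le Z$. Otherwise, clipping changes either quantity by at most $M$. Therefore
$$w'-2Me^{-\iota}\le\mathbb E\tau\le w+2Me^{-\iota}.$$
Since $\sigma_j^2/t\le1/\eta\le L$, it follows that
$$\sigma_j^2\min\{w_0,1/2\}-6MLe^{-\iota}\le\sigma_j^2\,\mathbb E\tau\le\sigma_j^2w_0+6MLe^{-\iota}.\tag{4}$$

**Tilting.** Given $j$ and $\tau$, the expected output value is
$$\mathbb E\Big[\frac{V(x)+V(x')}2+\frac\tau2\big(V(x)-V(x')\big)^2\Big]=\mu_j+\tau\sigma_j^2.$$
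The error terms in (4) and the event $\mathcal E^c$ together contribute at most $10MLe^{-\iota}\le\eta$ to either bound on $F$.

The pairs are disjoint, so $\sum_i\nu_i^2\le2W$ and $\sigma_j^2w_0\le2W/\gamma$. This proves the upper bound.

For the lower bound put $\Delta=\mu^*-\mu_j$. It remains to show on $\mathcal E$ that
$$\Delta-\sigma_j^2\,\mathbb E\min\{w_0,1/2\}\le16\gamma,\tag{5}$$
where the expectation is over the pairing. If $\Delta=0$ or $u\le6\rho$, then $\Delta\le24\rho^2\le\eta$ by (3), and (5) holds.

Otherwise $\Delta>0$ and $\sigma_j\ge u-3\rho\ge u/2$. Split $\mathcal C$ according to whether a member's mean exceeds $\mu_j+\Delta/2$. One part contains $m^*$ and the other contains $j$. For one of these two members, the opposite part has size at least $|\mathcal C|/2$. Any two given members are paired with probability at least $1/|\mathcal C|$. So with probability at least $1/2$, some pair has $|\nu_i|\ge\Delta/2$.

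By (3), $\Delta^2/(4t)\le4\rho^2/\eta\le1/2$. Hence
$$\sigma_j^2\,\mathbb E\min\{w_0,1/2\}\ge\frac{u^2}4\cdot\frac12\cdot\frac{\Delta^2}{4\hat\gamma u^2}\ge\frac{\Delta^2}{64\gamma}.$$
Finally $\Delta-\Delta^2/(64\gamma)\le16\gamma$, which proves (5). ∎

### A.2 From one step to an episode

Call a faithful rule *$\epsilon$-accurate* if, for all ensembles, all critics and all $m$,
$$\mu_m-17\epsilon\Big(\frac1H+\sigma_m^2\Big)\le F\le\mu^*+\frac{2W}{\epsilon(1/H+\sigma_{\min}^2)}+\frac\epsilon H.\tag{6}$$
Let $\epsilon_0=\min\{H\eta_0,\rho\sqrt H\}$, so that $\min\{1,\epsilon_0\}=\tilde O(\Psi)$. By Lemma 2, an $\epsilon$-accurate rule exists for every $\epsilon\in[\epsilon_0,1]$:

- If $\epsilon\ge H\eta_0$, use Tilted Selection with $\eta=\epsilon/H$ and $\beta=\epsilon$.
- If $\epsilon\ge\rho\sqrt H$, use Member Selection, since $2\rho\sigma_m+7\rho^2\le\epsilon\sigma_m^2+8\epsilon/H$.

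We need a form of the total variance argument of Azar et al. (2017).

**Lemma 3.** *Along a Markov chain with kernels $Q_h$, any functions $v_h$ with values in $[0,1]$ satisfy*
$$\sum_h\mathbb E\,\mathrm{Var}_{Q_h}(v_{h+1})\le1+2\min\Big\{\sum_h\mathbb E(v_h-Q_hv_{h+1})_+,\ \sum_h\mathbb E(Q_hv_{h+1}-v_h)_+\Big\}.$$

*Proof.* The $h$th term on the left equals
$$\mathbb E\big[v_{h+1}(s_{h+1})^2-v_h(s_h)^2\big]+\mathbb E\big[v_h^2-(Q_hv_{h+1})^2\big].$$
The first parts telescope to at most $1$. For the second parts use $y^2-z^2\le2(y-z)_+$ on $[0,1]$. Replacing $v_h$ by $1-v_h$ gives the other bound. ∎

**Lemma 4 (Optimism).** *If the rule is $\epsilon$-accurate and $\epsilon\le1/68$, then $\tilde V_h\ge\bar V_h-68\epsilon$ at every step and state.*

*Proof.* From the given step and state, follow the actions and members that attain the maxima in (1). Call the resulting kernels $Q_h$, and put
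$$g_h=17\epsilon\big(1/H+\mathrm{Var}_{Q_h}(\tilde V_{h+1})\big),\qquad G=\sum_h\mathbb Eg_h.$$
We have $\bar V_h=r_h+Q_h\bar V_{h+1}$, while (6) gives $\tilde V_h\ge r_h+Q_h\tilde V_{h+1}-g_h$. So the initial difference $\bar V-\tilde V$ is at most $G$.

Rewards are nonnegative, so $(Q_h\tilde V_{h+1}-\tilde V_h)_+\le g_h$. Lemma 3 gives $G\le17\epsilon(2+2G)$, and hence $G\le68\epsilon$. ∎

## B Estimation Error

### B.1 Bounding one backup

Fix a critic $V$ and a law $Q_0$ under which $V$ has standard deviation $\sigma$. Say that $Q$ is *$d$-close to $Q_0$* if
$$|QV-Q_0V|\le2\sigma\sqrt d+d\qquad\text{and}\qquad\sqrt{\mathrm{Var}_QV}\ge\sigma-\sqrt d.$$

**Lemma 5.** *Suppose that the rule is $\epsilon$-accurate with $\epsilon\le1$, and that every member is $d$-close to $Q_0$. Then, with $\kappa=37M/\epsilon+H$,*
$$F\le Q_0V+\epsilon/H+\epsilon\sigma^2+\kappa d.$$

*Proof.* If $d>1/H$, the right side exceeds $1$. Otherwise let $z=2\sigma\sqrt d+d$. Then $\mu^*-Q_0V\le z\le\epsilon\sigma^2+2d/\epsilon$. Moreover $z\le2\sigma_{\min}\sqrt d+3d$, so
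$$W\le Mz^2\le18Md\,(\sigma_{\min}^2+1/H).$$
Substitute both bounds in (6). ∎

### B.2 Proof of Theorem 1

Put $\epsilon=\max\{\epsilon_0,\sqrt{M\bar\Gamma/K}\}$. If $L<8$ or $\epsilon>1/68$, the trivial bound $R(T)\le T$ proves the theorem for any faithful rule. Otherwise use an $\epsilon$-accurate rule.

We first check that $\mathsf d(Q,Q_0)\le d$ implies $d$-closeness for every critic. Similar inequalities are used by Wang et al. (2024). Let $q,q_0$ be densities with respect to a common measure. Since
$$\sqrt{\mathrm{Var}_QV}=\min_{b\in[0,1]}\|(V-b)\sqrt q\|_2,$$
the triangle inequality gives the condition on standard deviations. With $b=Q_0V$, Cauchy–Schwarz gives
$$|QV-Q_0V|=\Big|\int(V-b)(\sqrt q+\sqrt{q_0})(\sqrt q-\sqrt{q_0})\Big|\le(2\sigma+\sqrt d)\sqrt d.$$

Fix an episode. At the actions of $\pi_k$ define
$$e_h=\tilde V_h-r_h-P_h\tilde V_{h+1},\qquad X=\sum_h\mathbb E_{\pi_k}(e_h)_+.$$
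Telescoping and Lemma 3 give, respectively,
$$\mathbb E_{\pi_k}(\tilde V_h-V_h^{\pi_k})(s_h)\le X\ \text{ for all }h,\qquad\sum_h\mathbb E_{\pi_k}\mathrm{Var}_{P_h}(\tilde V_{h+1})\le3+2X.\tag{7}$$

Let $\Gamma_k$ be this episode's contribution to $\Gamma$. Lemma 5 with $Q_0=P_h(s,a)$ yields $X\le\epsilon+\epsilon(3+2X)+\kappa\Gamma_k$. Thus $X\le8\epsilon+2\kappa\Gamma_k$.

By Lemma 4 and optimism of the ensemble, the episode's Optimism term is at most $68\epsilon$. Summing over episodes and restoring the factor $H$,
$$R(T)\le H\big(76\epsilon K+74M\bar\Gamma/\epsilon+2H\bar\Gamma\big).$$
The choice of $\epsilon$ completes the proof. ∎

### B.3 Proof of Theorem 3

Write $S=|\mathcal S|$, $A=|\mathcal A|$ and $\lambda=\log(2SAT/\delta)$. The letter $C$ denotes universal constants. Put $\epsilon=\max\{\epsilon_0,\lambda^2\sqrt{SAH/K}\}$. As above, we may assume $L\ge8$ and $\epsilon\le1/68$, and we use an $\epsilon$-accurate rule.

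At a given $(k,h,s,a)$, let $n=\max\{N,1\}$. Let $\hat P$ be the empirical next-state law, arbitrary on $\mathcal S$ if $N=0$. We use four events, each of probability at least $1-\delta/4$.

**(i) The ensemble is optimistic.** Feige (2006, Theorem 1) shows that independent nonnegative variables with means at most $1$ satisfy $\mathbb P(\sum_iY_i<\mathbb E\sum_iY_i+1)\ge1/13$. Apply this to $Y=V^*_{h+1}(\star)-V^*_{h+1}(s')\ge0$, divided by its mean. The case of mean zero is trivial.

It follows that an i.i.d. block of size $b$ satisfies $\sum_iY_i/(b+1)\le\mathbb EY$ with probability at least $1/13$. This inequality says exactly that $P^mV^*_{h+1}\ge P_hV^*_{h+1}$.

Generate in advance an i.i.d. sequence of next states for each $(h,s,a)$, and a shuffle for each $(k,N,h,s,a)$. For fixed indices the $M$ blocks are independent i.i.d. samples. The probability that all members fail for some choice of indices is at most $K^2SAH(12/13)^M\le\delta/4$. Outside this event, backward induction gives $\bar V_h\ge V_h^*$ everywhere.

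**(ii) The members are close to $\hat P$.** Condition on the history and on the current episode's shuffles at steps after $h$. This fixes $V=\tilde V_{h+1}$. Let $\sigma^2=\mathrm{Var}_{\hat P}V$. The functions $g=V$ and $g=(V-\hat PV)^2$ take values in $[0,1]$ and have $\hat P$-variance at most $\sigma^2$.

Bernstein's inequality holds for sampling without replacement (Hoeffding, 1963, Theorem 4). Adding $\star$ to a block of size $b$ changes either mean by at most $1/(b+1)$. A union bound therefore gives, for all indices and both functions,
$$|P^mg-\hat Pg|\le\sigma\sqrt{d_0}+d_0,\qquad d_0=CM\lambda/n.$$
For $N<M$ this is trivial. It follows that
$$\mathrm{Var}_{P^m}V=P^m(V-\hat PV)^2-(P^mV-\hat PV)^2\ge\sigma^2-2\sigma\sqrt{d_0}-2d_0.$$
The right side is at least $(\sigma-3\sqrt{d_0})^2$ when $\sigma\ge3\sqrt{d_0}$. So all members are $9d_0$-close to $\hat P$.

**(iii) $\hat P$ is close to $P_h$.** Bernstein's inequality, a union bound and the AM–GM inequality give, for all indices and all $s'\in\mathcal S$,
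$$(\hat P-P_h)V^*_{h+1}\le\epsilon\,\mathrm{Var}_{P_h}(V^*_{h+1})+\frac{C\lambda}{\epsilon n},\qquad\hat P(s')\le\Big(1+\frac1{4H}\Big)P_h(s')+\frac{CH\lambda}n.$$

**(iv) Inverse counts are summable.** Let $U_k\in[0,1]$ be the average of $1/n$ along the trajectory of episode $k$. Then $\sum_kU_k\le SA(2+\log K)$. Since $e^{-z}\le1-z/2$ on $[0,1]$, the process $\exp\sum_k(\frac12\mathbb E_{\pi_k}U_k-U_k)$ is a supermartingale. Markov's inequality gives
$$\sum_{k,h}\mathbb E_{\pi_k}\frac1n\le CSAH\lambda.$$

**Combining the events.** By (i) and Lemma 4, the function $f=\tilde V_{h+1}-V^*_{h+1}+68\epsilon$ takes values in $[0,2]$. The second inequality of (iii) gives
$$(\hat P-P_h)f\le\frac{P_hf}{4H}+\frac{CSH\lambda}n,\qquad\mathrm{Var}_{\hat P}(\tilde V_{h+1})\le2\mathrm{Var}_{P_h}(\tilde V_{h+1})+\frac{CSH\lambda}n.$$
Apply Lemma 5 with $Q_0=\hat P$, and use $(\hat P-P_h)\tilde V_{h+1}=(\hat P-P_h)(V^*_{h+1}+f)$. With $\Lambda=C\lambda^3(1/\epsilon+SH)$ we obtain
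$$e_h\le\frac\epsilon H+2\epsilon\,\mathrm{Var}_{P_h}(\tilde V_{h+1})+\epsilon\,\mathrm{Var}_{P_h}(V^*_{h+1})+\frac{P_hf}{4H}+\frac\Lambda n.$$

Since $V_h^*\ge P_hV^*_{h+1}$, Lemma 3 bounds the total variance of $V^*$ along $\pi_k$ by $1$. By (7), $\mathbb E_{\pi_k}P_hf\le X+68\epsilon$. Hence
$$X\le\epsilon+2\epsilon(3+2X)+\epsilon+\frac{X+68\epsilon}4+\Lambda\sum_h\mathbb E_{\pi_k}\frac1n,$$
so $X\le50\epsilon+2\Lambda\sum_h\mathbb E_{\pi_k}(1/n)$. Adding the Optimism term and using (iv),
$$R(T)\le CH\Big(\epsilon K+\lambda^4SAH\big(1/\epsilon+SH\big)\Big).$$
Since $M=O(\lambda)$, we have $\epsilon_0=\tilde O(H/L)$, and the theorem follows. ∎

## C Lower Bounds

### C.1 A hidden disagreement

We use the classical second-moment method for mixtures (see Ingster and Suslina, 2003). There are two states, up and down. In the *reference* ensemble every member predicts down with probability $q\le1/2$.

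Fix $J=\lfloor M/2\rfloor\ge M/3$ disjoint pairs of members, and let $0<\Delta\le q$. A *perturbed* ensemble changes the probabilities in one pair to $q+\Delta$ and $q-\Delta$, in either order. There are $2J$ perturbed ensembles. Expectations below are taken under the reference.

For one draw put
$$y=\frac{\Delta(\mathbf 1\{\text{down}\}-q)}{q(1-q)}.$$
Then $|y|\le1$, $\mathbb Ey=0$ and $\mathbb Ey^2=\theta^2:=\Delta^2/(q(1-q))$. The two perturbations of pair $i$ have likelihood ratios
$$\ell_\pm=\prod_{\text{first member}}(1\pm y)\prod_{\text{second member}}(1\mp y).$$
Let $Z_i=(\ell_++\ell_-)/2$. These variables are independent with mean $1$. Their average $\bar Z$ is the likelihood ratio of a uniformly random perturbed ensemble. If $2L\theta^2\le1$, then
$$\mathrm{Var}Z_i=\frac{(1+\theta^2)^{2L}+(1-\theta^2)^{2L}}2-1\le\cosh(2L\theta^2)-1\le(2L\theta^2)^2.\tag{8}$$
The AM–GM inequality also gives
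$$Z_i\ge\sqrt{\ell_+\ell_-}=\prod(1-y^2)^{1/2}\ge1-\sum y^2,\tag{9}$$
where the product and sum run over the $2L$ draws of pair $i$.

Let $\phi\in[0,1]$ be the probability, given all the draws, that the rule returns down. Put $G_0=\mathbb E\phi$.

### C.2 Proof of Theorem 4

The upper bound follows from Lemma 2, with $\beta=0$ and $\eta=\eta_0$ for Tilted Selection. It is trivial for $L<8$.

For the lower bounds take $q=1/2$ and $V=\mathbf 1\{\text{up}\}$, so that $\theta=2\Delta$. Let $\Delta=\frac1{14}\min\{1/\sqrt L,\sqrt M/L\}$. By Cauchy–Schwarz and (8),
$$|\mathbb E\phi\bar Z-G_0|\le\frac12\sqrt{\mathrm{Var}\bar Z}\le\frac{4L\Delta^2}{\sqrt J}\le\frac\Delta2.$$
So some perturbation raises $\mu^*$ by $\Delta$ and raises $F$ by at most $\Delta/2$. The value of $\mu^*-F$ on that ensemble and the value of $F-\mu^*$ on the reference therefore sum to at least $\Delta/2$.

Now suppose that the rule picks a member and returns an independent draw. Take $\Delta=1/(8\sqrt L)$ and the two perturbations of one pair. Under each, the law of the draws is within total variation $\frac12\sqrt{(1+4\Delta^2)^{2L}-1}\le1/4$ of the reference. The two laws are thus within $1/2$ of each other, but their best members differ. Under one of them the rule misses the best member with probability at least $1/4$. Its error is then at least $\Delta/4=1/(32\sqrt L)$. ∎

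The last bound also gives regret $K/(64\sqrt L)$ with $H=2$. Let the best member be the true kernel of one action, and offer a deterministic action worth $\mu^*-\Delta/8$. The agent always takes the latter.

### C.3 Proof of Theorem 2

A rule may ignore extra draws, and $\Psi=1$ for $L\le H$. So we may assume $L\ge H$. Put
$$q=\frac1{2H},\qquad\Delta=\frac{c_0\Psi}{H\log^2(2L)},\qquad t=\log\frac{64}\Delta,\qquad\alpha=LH\Delta^2.$$
Since $\Psi\ge H/L$, we have $t\le(C+\log(1/c_0))\log(2L)$ for a universal $C$. Using $\Psi\le1$, $\Psi\le\sqrt{H/L}$ and $\Psi\le H\sqrt M/L$ in turn, a small enough universal $c_0$ ensures
$$\Delta\le q,\qquad8\alpha\le1,\qquad80t^2L\Delta\le\sqrt J.\tag{10}$$

**Lemma 6.** *For every $\phi$, some perturbed ensemble makes the rule return down with probability*
$$G_1\ge\Big(1-\frac\Delta{8q}\Big)G_0-\frac\Delta{32}.$$

*Proof.* We have $2L\theta^2\le8\alpha\le1$, so (8) gives $\mathrm{Var}Z_i\le64\alpha^2$.

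Let $N_i$ count the downs in pair $i$. Since $\mathbb Ee^{N_i}\le e^{4Lq}$, we have $N_i\le2L/H+t$ with probability at least $1-e^{-t}$. In that case (9) gives
$$1-Z_i\le\Delta^2(4H^2N_i+8L)\le20t\alpha=:b.$$

Let $Y_i=\min\{1-Z_i,b\}$. These variables are independent, with $Y_i\le b$, $\mathbb EY_i\le0$ and $\mathbb EY_i^2\le64\alpha^2$. The one-sided Bernstein inequality (Boucheron et al., 2013, Theorem 2.10) states that
$$\mathbb P\Big(\sum_i(Y_i-\mathbb EY_i)>\sqrt{2t\textstyle\sum_i\mathbb EY_i^2}+bt/3\Big)\le e^{-t}.$$
By (10), with probability at least $1-e^{-t}$ the average of the $Y_i$ satisfies
$$\bar Y\le8\alpha\sqrt{\frac{2t}J}+\frac{20t^2\alpha}{3J}\le\frac{20t^2\alpha}{\sqrt J}\le\frac{H\Delta}4=\frac\Delta{8q}.$$
We always have $\bar Y\le1$ and $0\le1-Z_i-Y_i\le\mathbf 1\{1-Z_i>b\}$. Therefore
$$\mathbb E\phi(1-\bar Z)\le\frac\Delta{8q}G_0+2e^{-t}=\frac\Delta{8q}G_0+\frac\Delta{32}.$$
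The claimed bound thus holds on average over the perturbed ensembles, and so for one of them. ∎

**The MDP.** The agent starts up. Down is absorbing and has reward $0$. At up and step $h$ there are two actions:

- *Risky* pays $1$ and leads down with probability $p_h$.
- *Safe* pays $1-c_h$ and stays up.

For $h>\lfloor H/2\rfloor$ set $p_h=c_h=0$. For earlier steps we will have $p_h\le q$ and $0\le c_h\le qH=1/2$. Every policy then stays up throughout with probability at least $3/4$. All members equal the true kernel, except as specified below.

We choose $p_h$ and $c_h$ backwards in $h$. Let $\pi$ be the greedy policy of (2). The later steps determine $v=V^\pi_{h+1}(\text{up})$ and $\tilde v=\tilde V_{h+1}(\text{up})$, and both value functions vanish at down. We have $H/4\le v\le H$ and $0<\tilde v\le H\le4v$.

The critic $\tilde V_{h+1}$ in turn determines $\phi$ and $G_0$ for the risky action. If the rule returns down with probability $G$, the agent compares a perceived loss $G\tilde v$ for risky with the loss $c_h$ for safe. The true losses are $p_hv$ and $c_h$.

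*Case 1: $G_0\tilde v\le(q-\Delta/2)v$.* Set $p_h=q$ and $c_h=(q-\Delta/4)v$, and use the reference ensemble, which is exact. The agent strictly prefers risky, although safe is better by $\Delta v/4$.

*Case 2: $G_0\tilde v>(q-\Delta/2)v$.* Set $p_h=q-\Delta$ and $c_h=(q-3\Delta/4)v$. For the risky action use the ensemble of Lemma 6. Since $\tilde v\le4v$,
$$G_1\tilde v>\Big(q-\frac\Delta2-\frac\Delta8-\frac\Delta8\Big)v=c_h.$$
The agent strictly prefers safe, although risky is better by $\Delta v/4$.

**The regret.** Use this ensemble in every episode. The agent only takes actions at which all members are exact, so $\Gamma=0$. At every action the best member is the true kernel. Hence $\bar V=V^*$, the ensemble is optimistic, and the exact backup has zero regret.

Let $\pi'$ take the opposite action to $\pi$ at each step $h\le\lfloor H/2\rfloor$. The performance difference identity gives
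$$V_1^{\pi'}(s_1)-V_1^\pi(s_1)\ge\Big\lfloor\frac H2\Big\rfloor\cdot\frac34\cdot\frac{\Delta H}{16}\ge\frac{\Delta H^2}{64}.$$
Multiplying by $K$ gives $R(T)\ge c_0T\Psi/(64\log^2(2L))$. ∎

For a faithful rule, $G_0=q$ and inductively $\tilde v=v$. Case 2 then always occurs, and the MDP does not depend on the rule. The bound therefore also holds for faithful rules that change between episodes, provided the ensemble may change with them.
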